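# On Cramér's Condition for Multiple Stochastic Integrals

Claude

*Autonomous unpublished manuscript*

**Summary.** Major proved that the $s$-fold integral of a function bounded by $K$ with respect to a normalized Poisson or empirical process exceeds $x$ with probability at most $C\exp(-\alpha(x/K)^{2/s})$, where $x<Kn^{s/2}$ in the Poisson case. We determine, up to a constant factor, the smallest $K$ with which these estimates hold for all $n$. This is done for each symmetric integrable kernel which vanishes on the diagonals and, in the empirical case, is canonical. For double Poisson integrals of such kernels the estimate holds if and only if $|f(u,v)|\le \mathrm{const}\cdot a(u,v)a(v,u)$ with $\sup_u\int e^{a(u,v)}dv<\infty$. The analogous condition is sufficient for every $s$. An example shows that for $s\ge3$ no condition on $|f|$ alone characterizes the Poisson estimate.

## Introduction

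Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[0,1]$, let $\lambda$ be the Lebesgue measure, and let $P_n$ be a Poisson process on $[0,1]$ with intensity $n\lambda$. Put
$$\mu_n=P_n-n\lambda,\qquad \bar\mu_n=\sum_{i=1}^n\delta_{\xi_i}-n\lambda .$$
By a *kernel* we mean an integrable Borel function $f$ on $[0,1]^s$ which vanishes whenever two of its arguments agree. It is *canonical* if its integral in each single variable is zero almost everywhere. Set
$$I_n(t)=\int_0^t\int_0^1\dots\int_0^1f(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s),$$
and define $\bar I_n(t)$ in the same way with $\bar\mu_n$. We study the inequalities
$$P\Big(\sup_{0\le t\le1}|I_n(t)|>xn^{s/2}\Big)\le Ce^{-\alpha(x/K)^{2/s}}\quad\text{for all }n\ge1,\ 0<x<Kn^{s/2},\tag{1.1}$$
$$P\Big(\sup_{0\le t\le1}|\bar I_n(t)|>xn^{s/2}\Big)\le Ce^{-\alpha(x/K)^{2/s}}\quad\text{for all }n\ge1,\ x>0.\tag{1.2}$$
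Major [11] proved them with $K=\sup|f|$. He also considered whether this norm can be lowered, and showed that no $L_p$ norm with finite $p$ will do. Our two main theorems tell how far it can be lowered for a given kernel.

Let $\xi_{j,i}$, $1\le j\le s$, $i\ge1$, be independent and uniform on $[0,1]$, and put
$$S(n_1,\dots,n_s)=\sum_{i_1=1}^{n_1}\dots\sum_{i_s=1}^{n_s}f(\xi_{1,i_1},\dots,\xi_{s,i_s}),\qquad S_n=S(n,\dots,n).$$
Let $\Delta_{n,j}$ be this sum with $n_j=1$ and $n_l=n$ for $l\ne j$. Thus $\Delta_{n,j}$ is the contribution of a single observation to $S_n$. Define
$$A(f)=\max_j\,\sup_{n\ge1}\frac{\|\Delta_{n,j}\|_n}{n^s},\qquad \bar A(f)=\max_j\,\sup_{p\ge n\ge1}\frac{\|\Delta_{n,j}\|_p}{(np)^{s/2}} .$$

**Theorem 1.** *Let $f$ be a kernel.*

*a) If $A(f)\le K<\infty$, then (1.1) holds with $C$ and $\alpha>0$ depending only on $s$.*

*b) Let $f$ be symmetric, and let (1.1) hold with some positive $C,\alpha,K$, even if only with $|I_n(1)|$ in place of the supremum. Then $A(f)\le BK$, where $B$ depends only on $s$, $C$ and $\alpha$.*

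*If $f$ is canonical, both statements remain true when $I_n$ is replaced by $\bar I_n$ in (1.1).*

**Theorem 2.** *For canonical kernels, statements a) and b) hold with $\bar A(f)$, $\bar I_n$ and (1.2) in place of $A(f)$, $I_n$ and (1.1).*

For $s=1$ the condition $A(f)<\infty$ is Cramér's condition, and $\bar A(f)<\infty$ says that $f$ is subgaussian. The proof also gives the following result on $U$-statistics, degenerate or not.

**Corollary.** *Let $f$ be a symmetric kernel and $U_n=\sum_{i_1,\dots,i_s\le n}f(\xi_{i_1},\dots,\xi_{i_s})$. There are positive $K,C,\alpha$ with $P(|U_n|>Kn^s)\le Ce^{-\alpha n}$ for all $n$ if and only if $A(f)<\infty$.*

The next theorem makes these conditions explicit. Call non-negative Borel functions $a_1,\dots,a_s$ on $[0,1]^s$ *admissible* if
$$\int_0^1e^{a_j(u_1,\dots,u_s)}\,du_j\le3$$
for each $j$ and all values of the other variables. For $s=2$ write
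$$\|f\|_{n,q}=\Big(\int_0^1\|f(u,\cdot)\|_q^n\,du\Big)^{1/n}.$$

**Theorem 3.** *a) Let $a_1,\dots,a_s$ be admissible. If*
$$|f|\le Ka_1\cdots a_s\quad\text{almost everywhere},\tag{1.3}$$
*then $A(f)\le c_sK$. If $|f|\le K(a_1\cdots a_s)^{1/2}$, then $\bar A(f)\le c_sK$. Here $c_s$ depends only on $s$.*

*b) Let $s=2$, and let $f$ be a symmetric kernel. The following three quantities agree up to absolute constant factors:*

*(i) $A(f)$;*

*(ii) the supremum of $\|f\|_{n,q}/(nq)$ over the integers $n\ge q\ge1$;*

*(iii) the infimum of those $K$ for which (1.3) holds with some admissible $a_1,a_2$.*

*In (iii) one may require $a_1(u,v)=a_2(v,u)$. Moreover, $\bar A(f)=\sup_{p\ge1}\|f\|_p/p$.*

Part b) has no counterpart for (1.1) in higher dimensions.

**Theorem 4.** *For every $s\ge3$ there is a symmetric kernel $f$ which satisfies (1.1), while $|f|$ does not satisfy it with any positive $C,\alpha,K$.*

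Here is an example. Let $s\ge2$ and $\gamma>0$, let $\{\cdot\}$ denote fractional part, and put, off the diagonals,
$$f(u_1,\dots,u_s)=\big|\log\{u_1+\dots+u_s\}\big|^\gamma .\tag{1.4}$$
Then (1.1) holds with some constants exactly when $\gamma\le s$. After the mean of $f$ is subtracted, (1.2) holds exactly when $\gamma\le s/2$. This kernel has no majorant $g(u_1)\cdots g(u_s)$ with a finite function $g$, and for $\gamma>1$ it has no exponential moment.

For bounded kernels, refinements of (1.1) and (1.2) are found in [2, 3, 12]. The closest earlier result for unbounded kernels is due to Borisov [4]. He proved a Bernstein type inequality for canonical von Mises statistics when $|f|\le g(u_1)\cdots g(u_s)$ and $g$ satisfies Cramér's condition. In (1.3) each factor may depend on all the variables, and for $s=2$ this makes the condition necessary. Ruzankin [13] gave sufficient conditions for exponential inequalities which need no product majorant. Giraudo [7] obtained the exponent $2\gamma/(s\gamma+2)$ instead of $2/s$ when $\exp|f|^\gamma$ is integrable.

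The moment inequalities of Giné, Latała and Zinn [6] and Adamczak [1] apply to all canonical kernels. But they contain a term not smaller than $p^s\|f\|_p$, so they cover the whole range of (1.1) only for bounded $f$. We know of no earlier necessary and sufficient condition for (1.1) in any dimension $s\ge2$.

The main step is in Sect. 2. The sum $S_n$ consists of $n$ dependent copies of $\Delta_{n,1}$, and we show that a bound of order $n^s$, assumed for all $n$ and in each coordinate, passes from one copy to the whole sum. Section 3 derives Theorems 1 and 2 and the Corollary from this. Section 4 deals with Theorems 3 and 4 and the example (1.4).

*Remark.* In [11] the diagonals are included in the integrals. By the results of that paper, adding a bounded function supported on the diagonals does not affect whether (1.1) or (1.2) holds with some constants. Functions unbounded on the diagonals are not treated here.

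## 2. Some Inequalities

Below, $c$ denotes absolute constants and $c_s$ constants depending only on $s$. Their values may change from line to line. For an integrable function $H$ on $[0,1]$ put
$$T_m=\sum_{i=1}^mH(\xi_i),\qquad R_m=\sum_{i=1}^m\varepsilon_iH(\xi_i),$$
where the $\varepsilon_i$ are independent random signs, independent of the sample. The first lemma collects consequences of known results.

**Lemma 1.** *Let $0\le m\le n$ and $p\ge1$.*

*a) $\|T_m\|_p\le2\|T_n\|_p$.*

*b) Up to absolute constant factors, $\|T_n\|_n$ equals $n\max_{q=1,\dots,n}\|H\|_q/q$.*

*c) $\big\|\sup_t|\int_0^tH\,d\bar\mu_m|\big\|_p\le16\|T_m\|_p$.*

*d) Let $p$ be an integer, $2\le p\le n$, and let $\nu=\bar\mu_m$ or $\nu=\mu_m$. In the latter case $m$ need not be an integer. Then*
$$\Big\|\sup_t\Big|\int_0^tH\,d\nu\Big|\Big\|_p\le c\sqrt{n/p}\,\|T_p\|_p .$$

*e) $\|T_m\|_n\le2e\,\|\int H\,d\mu_n\|_n$.*

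Given $n_1,\dots,n_s$, write $X_j=(\xi_{j,1},\dots,\xi_{j,n_j})$. For an event $E$ determined by $X_1,\dots,X_s$, fix all samples except $X_j$ and take the probability of the resulting section of $E$. Let $\pi_j(E)$ be the supremum of this probability over the fixed values. Then $\pi_j$ is subadditive, and $P(E)\le\pi_j(E)$.

**Lemma 2.** *If $P(E)\le e^{-r_1-\dots-r_s}$, then $E\subset E_1\cup\dots\cup E_s$ for some events with $\pi_j(E_j)\le e^{-r_j}$.*

*Proof of Lemma 1.* We use the following result of Latała [9, Corollary 2]. Let $Y_1,\dots,Y_m$ be i.i.d. and either non-negative ($\kappa=1$) or symmetric ($\kappa=2$). For $p\ge\kappa$ the norm $\|Y_1+\dots+Y_m\|_p$ equals, up to absolute constant factors,
$$\sup\Big\{\frac pq\Big(\frac mp\Big)^{1/q}\|Y_1\|_q:\ \max\Big(\kappa,\frac pm\Big)\le q\le p\Big\}.\tag{2.1}$$

Part a) follows from $T_m=E(T_n\mid\xi_1,\dots,\xi_m)-(1-m/n)ET_n$. Given the signs, $R_m$ is a difference of two subsums of $T_m$. Hence a) also gives $\|R_m\|_p\le4\|T_m\|_p$.

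Given the sample, $R_n=\sum_{i\le n}|H(\xi_i)|$ with probability at least $2^{-n}$. Therefore
$$\|T_n\|_n\le\Big\|\sum_{i\le n}|H(\xi_i)|\Big\|_n\le2\|R_n\|_n\le8\|T_n\|_n ,$$
and b) follows from (2.1) with $\kappa=1$.

By symmetrization and Lévy's inequality, the left-hand side of d) is at most $4\|R_m\|_p$ for $\nu=\bar\mu_m$ and any $p\ge1$. This proves c). For $\nu=\mu_m$ the same argument gives the bound $2\|R_N\|_p$, where $N$ is an independent Poisson variable with mean $2m$. By (2.1) with $\kappa=2$ and by b),
$$\|R_k\|_p\le c(1+k/p)^{1/2}\|T_p\|_p\quad\text{for all }k.$$
Since $Ee^N\le e^{4n}$, we have $\|N\|_p\le4n+p\le5n$. This proves d).

Finally, $P_n$ has exactly $m$ points with probability $e^{-n}n^m/m!\ge e^{-n}$. Hence
$$\Big\|T_m-n\int H\,d\lambda\Big\|_n\le e\Big\|\int H\,d\mu_n\Big\|_n .$$
Using this for $m$ and for $0$, we get e).

*Proof of Lemma 2.* Put $G_s=E$. Given an event $G_j$ determined by $X_1,\dots,X_j$, let $G_{j-1}$ be the set of those $(X_1,\dots,X_{j-1})$ at which the section of $G_j$ has probability greater than $e^{-r_j}$. Markov's inequality gives $P(G_j)\le e^{-r_1-\dots-r_j}$ for $j=s,\dots,1$, so $G_0$ is empty. The events $E_j=G_j\setminus G_{j-1}$ have the required properties.

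We record two simple facts. Applying Lemma 1a) in each variable, we get
$$\|S(m_1,\dots,m_s)\|_p\le2^s\|S(n_1,\dots,n_s)\|_p\quad\text{if }m_j\le n_j\text{ for all }j.\tag{2.2}$$
Also, $|Z|\le a+a\sum_{l\ge1}(l+1)^s\mathbf 1(|Z|>al^s)$ for $a>0$. By the triangle inequality, for $p\ge1$,
$$P(|Z|>al^s)\le Ce^{-\alpha lp}\ \ (l=1,2,\dots)\quad\text{implies}\quad\|Z\|_p\le B(s,C,\alpha)\,a.\tag{2.3}$$

**Proposition 3.** *Let $f$ be a real Borel function on $[0,1]^s$, and let $\theta\ge1$. If $\|\Delta_{m,j}\|_{\theta m}\le Km^s$ for all $m\ge1$ and all $j$, then*
$$\|S_n\|_{\theta n}\le c_sKn^s\quad\text{for all }n\ge1 .$$

We shall cut the samples repeatedly, so we cannot afford to lose a constant factor at each cut. For this reason each sample gets its own exceptional event and its own level $r_j$. The bound to be proved is nearly proportional to $r_1\cdots r_s$, and hence nearly additive in each level. The choice of the cutting point resembles the proof of Hoffmann-Jørgensen's inequality [8]. Conditions on sections of sets were used for $U$-statistics by Latała and Zinn [10].

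*Proof of Proposition 3.* We may take $K=1$. The assumption with $m=1$ gives $\|f\|_1\le1$. Call a vector $r=(r_1,\dots,r_s)$ of positive integers *balanced* if $\max r_j\le3\min r_j$. Put $|r|=\sum r_j$ and
$$M(r)=D\exp\big(-|r|^{-1/2}\big)\prod_{j=1}^s\frac{r_j}\theta ,$$
where $D=D(s)$ is chosen below. We claim that for every balanced $r$ and all $n_1,\dots,n_s\ge1$ there are events $E_1,\dots,E_s$, determined by $X_1,\dots,X_s$, such that
$$\pi_j(E_j)\le e^{\theta n_j-r_j}\ \text{ for all }j,\qquad |S(n_1,\dots,n_s)|\le M(r)\ \text{ outside }\bigcup_jE_j .\tag{2.4}$$
With $n_j=n$ and $r_j=\lceil2l\theta n\rceil$, the claim gives $P(|S_n|>D(3ln)^s)\le se^{-l\theta n}$ for $l=1,2,\dots$. The proposition then follows from (2.3).

We prove (2.4) by induction on $|r|$. If $\theta n_j\ge r_j$ for some $j$, let $E_j$ be the whole space and the other events empty. So assume that $\theta n_j<r_j$ for all $j$. In particular $n_j<r_j$ and $\theta<r_j$. The assumption on $f$ is the same in all coordinates, so we may suppose that $r_1=\max r_j$.

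Put $L=\lceil3\log r_1\rceil$. Choose $r_0=r_0(s)\ge15$ so that
$$sL\le\frac{r_1}{12},\qquad\frac{3sL}{r_1}\le\frac1{8s\sqrt{sr_1}}\qquad\text{whenever }r_1\ge r_0,\tag{2.5}$$
and set $D=\max\big(e^{1+sr_0}r_0^s,\ 10e^2(24s)^s\big)$.

If $r_1<r_0$, then $E|S(n_1,\dots,n_s)|\le r_0^s$ and $M(r)\ge D/e$. Thus $|S(n_1,\dots,n_s)|>M(r)$ has probability at most $e^{-sr_0}\le e^{-|r|}$, and Lemma 2 gives (2.4).

Now let $r_1\ge r_0$. For $J\subset[1,n_1]$ let $S_J$ be the part of $S(n_1,\dots,n_s)$ with $i_1\in J$. We proceed in four steps.

*Step 1. Segments.* Let $\mathcal T$ be the set of integers in $[r_1/3,2r_1/3]$. It is invariant under $\tau\mapsto r_1-\tau$. For $\tau\in\mathcal T$ put
$$r(\tau)=(\tau+L,\ r_2+L,\ \dots,\ r_s+L).$$
All coordinates of this vector lie in $[r_1/3+L,\,r_1+L]$, so it is balanced. By (2.5),
$$|r(\tau)|\le|r|-\frac{r_1}4\le\Big(1-\frac1{4s}\Big)|r| .$$
Hence $|r(\tau)|^{-1/2}-|r|^{-1/2}\ge(8s\sqrt{sr_1})^{-1}$, and (2.5) gives
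$$\frac{M(r(\tau))}{M(r)}\le\frac\tau{r_1}\Big(1+\frac{3L}{r_1}\Big)^s\exp\Big(-\frac1{8s\sqrt{sr_1}}\Big)\le\frac\tau{r_1}.$$

Let $J$ be an initial or final segment of $[1,n_1]$. Apply the induction hypothesis with $r(\tau)$ to the samples $(\xi_{1,i})_{i\in J},X_2,\dots,X_s$. We obtain events $E_j(J,\tau)$, determined by these samples, such that
$$\pi_1(E_1(J,\tau))\le e^{\theta|J|-\tau-L},\qquad\pi_j(E_j(J,\tau))\le e^{\theta n_j-r_j-L}\quad(j\ge2),\tag{2.6}$$
$$|S_J|\le\frac\tau{r_1}M(r)\quad\text{outside }\bigcup_jE_j(J,\tau).\tag{2.7}$$
For empty $J$ we take empty events.

*Step 2. Single observations.* Put $m=\lceil(|r|+sL)/\theta\rceil$. Then $n_j\le m\le4sr_1/\theta$ for all $j$. By (2.2) and the assumption of the proposition, $\|S_{\{k\}}\|_{\theta m}\le(2m)^s$ for each $k\le n_1$. By the choice of $D$,
$$e(2m)^s\le e(24s)^s\prod_j\frac{r_j}\theta\le\frac{M(r)}{10}.$$
So $P(|S_{\{k\}}|>M(r)/10)\le e^{-\theta m}\le e^{-|r|-sL}$. Lemma 2 provides events $F_j(k)$ with
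$$\pi_j(F_j(k))\le e^{-r_j-L},\qquad|S_{\{k\}}|\le\frac{M(r)}{10}\ \text{ outside }\bigcup_jF_j(k).\tag{2.8}$$

*Step 3. The exceptional events.* For $j\ge2$ let $E_j$ be the union of all $E_j(J,\tau)$ and all $F_j(k)$. There are at most $2r_1^2+r_1\le e^L$ of these events, so $\pi_j(E_j)\le e^{\theta n_j-r_j}$.

Let $E_1$ be the union of all $F_1(k)$ and of all intersections
$$E_1([1,k],\tau)\cap E_1([k+1,n_1],\tau'),\qquad1\le k\le n_1,\quad\tau,\tau'\in\mathcal T,\quad\tau+\tau'\ge r_1-1 .\tag{2.9}$$
When $X_2,\dots,X_s$ are fixed, the two events in (2.9) are independent. Hence (2.6) and (2.8) give
$$\pi_1(E_1)\le\big(r_1e^{-L}+r_1^3e^{1-2L}\big)e^{\theta n_1-r_1}\le e^{\theta n_1-r_1}.$$

*Step 4. The cut.* Fix an outcome outside $E_1\cup\dots\cup E_s$. Call a segment $J$ *$\tau$-good* if $E_1(J,\tau)$ does not occur, and *$\tau$-bad* otherwise. The bound (2.7) holds for every $\tau$-good segment, and the bound in (2.8) holds for every $k$.

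Let $\tau_0=\lfloor r_1/2\rfloor$. If $[1,n_1]$ is $\tau_0$-good, we are done. Otherwise let $k\ge1$ be the smallest index for which $[1,k]$ is $\tau_0$-bad. Let $\tau$ be the largest element of $\mathcal T$ for which $[1,k]$ is $\tau$-bad.

Suppose first that $\tau+1\in\mathcal T$. Then $[1,k]$ is $(\tau+1)$-good. Since no event (2.9) occurs, $[k+1,n_1]$ is $(r_1-\tau-1)$-good. Adding the two bounds (2.7), we get $|S(n_1,\dots,n_s)|\le M(r)$.

In the remaining case $\tau=\max\mathcal T$, so $r_1-\tau\le r_1/3+1$. The segment $[k+1,n_1]$ is $(r_1-\tau)$-good, again by (2.9). The segment $[1,k-1]$ is $\tau_0$-good by the choice of $k$. Therefore
$$|S(n_1,\dots,n_s)|\le|S_{[1,k-1]}|+|S_{\{k\}}|+|S_{[k+1,n_1]}|\le\Big(\frac12+\frac1{10}+\frac13+\frac1{r_1}\Big)M(r)\le M(r).$$
This completes the induction and the proof of Proposition 3.

## 3. The Proof of Theorems 1 and 2

We pass between the integrals and the sums $S_n$ by random colouring and polarization. Both are standard decoupling devices, see [5].

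*Part a) of both theorems.* We show that $A(f)\le K$ implies
$$\Big\|\sup_t|I_n(t)|\Big\|_p\le c_sK(np)^{s/2}\quad\text{for all integers }2\le p\le n.\tag{3.1}$$
For canonical $f$ we show the same bound for $\bar I_n$, and we extend it to all integers $p\ge2$ when $\bar A(f)\le K$.

These bounds suffice. Assume that $c_s\ge1$ and take $p=\lfloor(x/(ec_sK))^{2/s}\rfloor$, which is at most $n$ if $x<Kn^{s/2}$. For $p\ge2$, Markov's inequality bounds the probability in question by $e^{-p}$. For $p<2$ the required inequality is trivial with $C=e^2$ and $\alpha=(ec_s)^{-2/s}$.

Colour the points of $P_n$ independently and uniformly with $s$ colours. The compensated colour classes $\mu^{(1)},\dots,\mu^{(s)}$ are independent copies of $\mu_{n/s}$. Since $f$ vanishes on the diagonals, expansion of the product measure gives
$$I_n(t)=s^sE\Big(\int\mathbf 1(u_1\le t)f\,d\mu^{(1)}\dots d\mu^{(s)}\ \Big|\ P_n\Big).$$
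Apply Jensen's inequality, and then Lemma 1d) in each variable in turn, conditionally on the randomness in the other variables. We get
$$\Big\|\sup_t|I_n(t)|\Big\|_p\le c_s(n/p)^{s/2}\|S_p\|_p .$$
Proposition 3 with $\theta=1$ gives $\|S_p\|_p\le c_sKp^s$, and (3.1) follows.

We turn to the empirical case. Write $\sum'$ for summation over distinct indices in $[1,n]$, and colour these indices as above. A given $s$-tuple receives the colours $1,\dots,s$, in this order, with probability $s^{-s}$. Hence Jensen's inequality gives, for functions $h_t$ which are right continuous in $t$,
$$\Big\|\sup_t\Big|{\sum}'h_t(\xi_{i_1},\dots,\xi_{i_s})\Big|\Big\|_p\le s^s\max_{n_1+\dots+n_s=n}\Big\|\sup_t\Big|\sum_{i_1\le n_1,\dots,i_s\le n_s}h_t(\xi_{1,i_1},\dots,\xi_{s,i_s})\Big|\Big\|_p .\tag{3.2}$$
Let $f$ be canonical, and put
$$h_t(u)=\mathbf 1(u_1\le t)f(u)-\int_0^tf(v,u_2,\dots,u_s)\,dv,\qquad W(v)={\sum}'f(v,\xi_{i_2},\dots,\xi_{i_s}).$$
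In the variables $u_2,\dots,u_s$ we may replace $\bar\mu_n$ by $\sum_{i\le n}\delta_{\xi_i}$. Once $i_2,\dots,i_s$ are chosen, there are $n-s+1$ choices of $i_1$. Thus
$$\bar I_n(t)={\sum}'h_t(\xi_{i_1},\dots,\xi_{i_s})-(s-1)\int_0^tW(v)\,dv .$$

We bound the first term by (3.2), Lemma 1c) in the first variable, and (2.2). The supremum of the absolute value of the second term has $L_p$ norm at most $(s-1)\|W(\xi_0)\|_p$, where $\xi_0$ is an independent uniform variable. We bound this by (3.2) in $s-1$ variables and by (2.2). The result is
$$\Big\|\sup_t|\bar I_n(t)|\Big\|_p\le c_s\|S_n\|_p\quad\text{for all }p\ge1 .$$

Since $f$ is canonical, $S_n$ is the integral of $f$ with respect to a product of $s$ independent copies of $\bar\mu_n$. For $2\le p\le n$, Lemma 1d) and Proposition 3 give
$$\|S_n\|_p\le c_s(n/p)^{s/2}\|S_p\|_p\le c_sA(f)(np)^{s/2},$$
and $A(f)\le\bar A(f)$. For $p>n$ put $\theta=p/n$. Then $\|\Delta_{m,j}\|_{\theta m}\le\bar A(f)\theta^{s/2}m^s$ for all $m$ and $j$. So Proposition 3 gives $\|S_n\|_p\le c_s\bar A(f)(np)^{s/2}$. This proves part a) of both theorems.

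*Part b) of Theorem 1.* Here $B$ denotes constants depending only on $s$, $C$ and $\alpha$. Let $\nu_n$ stand either for $\mu_n$ or for $\sum_{i\le n}\delta_{\xi_i}$. In both cases the sum of independent copies of $\nu_n$ and $\nu_m$ is distributed as $\nu_{n+m}$. Put $Q(\nu)=\int f\,d\nu^{\otimes s}$. In the first case $Q(\nu_n)=I_n(1)$. In the second $Q(\nu_n)=U_n$, which equals $\bar I_n(1)$ for canonical $f$.

Letting $x\uparrow Kn^{s/2}$ in the assumed inequality, we get
$$P(|Q(\nu_n)|>Kn^s)\le Ce^{-\alpha n}\quad\text{for all }n.\tag{3.3}$$
We show that (3.3) implies $A(f)\le BK$ for every symmetric kernel.

Let $\nu^{(0)}$ be a copy of $\nu_n$, and let $\nu^{(1)},\dots,\nu^{(s+1)}$ be copies of $\nu_{ln}$, all independent. The expression $Q(\nu^{(0)}+\sum z_j\nu^{(j)})$ is a polynomial of degree at most $s$ in $z_1,\dots,z_{s+1}$. Hence
$$\sum_{V\subset\{1,\dots,s+1\}}(-1)^{|V|}Q\Big(\nu^{(0)}+\sum_{j\in V}\nu^{(j)}\Big)=0 .$$
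The measures with $V\ne\emptyset$ have parameters between $ln$ and $(s+2)ln$. So (3.3) gives
$$P\big(|Q(\nu_n)|>2^{s+1}K((s+2)ln)^s\big)\le2^{s+1}Ce^{-\alpha ln},\qquad l=1,2,\dots .$$
By (2.3), $\|Q(\nu_n)\|_n\le BKn^s$ for all $n$.

Now let $\nu^{(1)},\dots,\nu^{(s)}$ be independent copies of $\nu_n$. Since $f$ is symmetric,
$$s!\int f\,d\nu^{(1)}\dots d\nu^{(s)}=\sum_{V\subset\{1,\dots,s\}}(-1)^{s-|V|}Q\Big(\sum_{j\in V}\nu^{(j)}\Big).\tag{3.4}$$
As $\|Q(\nu_{kn})\|_n\le\|Q(\nu_{kn})\|_{kn}$, the integral on the left has $L_n$ norm at most $BKn^s$. In the Poisson case apply Lemma 1e) in each variable. In the other case the integral is $S_n$, and we apply (2.2). Either way $\|\Delta_{n,j}\|_n\le BKn^s$, as required.

*Part b) of Theorem 2.* The assumed inequality and (2.3) give $\|U_n\|_p\le BK(np)^{s/2}$ for all $n$ and all $p\ge1$. By (3.4) the same bound holds for $S_n$, and by (2.2) it holds for $\Delta_{n,j}$. Hence $\bar A(f)\le BK$.

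*Proof of the Corollary.* We have just shown that (3.3) implies $A(f)<\infty$. Conversely, (3.2) with $h_t=f$, (2.2) and Proposition 3 give $\|U_n\|_n\le c_sA(f)n^s$. Markov's inequality completes the proof.

## 4. The Proof of Theorems 3 and 4

We write $S_n^h$ and $\Delta^h_{n,j}$ for the sums formed with a function $h$ in place of $f$.

*Proof of Theorem 3, part a).* Let $h=a_1\cdots a_s$. We prove by induction on $s$ that
$$\|S_n^h\|_n\le c_sn^s\quad\text{for all }n.\tag{4.1}$$
The induction starts from $s=0$, where the sum is $1$. We have $\Delta^h_{n,1}\le YZ$, where
$$Y=\max_{i_2,\dots,i_s\le n}a_1(\xi_{1,1},\xi_{2,i_2},\dots,\xi_{s,i_s}),\qquad Z=\sum_{i_2,\dots,i_s\le n}\ \prod_{j=2}^sa_j(\xi_{1,1},\xi_{2,i_2},\dots,\xi_{s,i_s}).$$
Since $Ee^Y\le3n^{s-1}$, we get $\|Y\|_{2n}\le2n(3n^{s-1})^{1/(2n)}\le c_sn$.

For each fixed $u$ the functions $a_2(u,\cdot),\dots,a_s(u,\cdot)$ are admissible in $s-1$ variables. Extend the summation in $Z$ up to $2n$, and use the induction hypothesis conditionally on $\xi_{1,1}$. This gives $\|Z\|_{2n}\le c_sn^{s-1}$. By the Schwarz inequality $\|\Delta^h_{n,1}\|_n\le c_sn^s$. The other coordinates are treated in the same way, and Proposition 3 yields (4.1).

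If $|f|\le Kh$, then $|\Delta_{n,j}|\le KS_n^h$, so $A(f)\le c_sK$. If $|f|\le Kh^{1/2}$ and $p\ge n$, the Schwarz inequality gives
$$|\Delta_{n,j}|\le Kn^{s/2}\big(S^h_{\lceil p\rceil}\big)^{1/2}.$$
So $\bar A(f)\le c_sK$ by (4.1).

*Part b).* Apply Lemma 1b) to $H=f(u,\cdot)$. Up to absolute factors, $\|\Delta_{n,1}\|_n$ equals
$$n\Big(\int_0^1\max_{q\le n}\big(\|f(u,\cdot)\|_q/q\big)^n\,du\Big)^{1/n}.$$
This lies between $n\max_{q\le n}\|f\|_{n,q}/q$ and $n^{1/n}$ times that number. So (i) and (ii) are equivalent. By part a), (i) is at most a constant times (iii). It remains to bound (iii) by a constant times (ii).

Assume that $\|f\|_{n,q}\le nq$ for all $n\ge q$. By Markov's inequality,
$$\lambda\{u:\|f(u,\cdot)\|_q>enq\}\le e^{-n}\qquad(q\le n).$$
Let $d(u)$ be the smallest integer $k\ge1$ such that $\|f(u,\cdot)\|_q\le enq$ for all $n\ge k$ and $q\le n$. Then
$$\lambda(d>k)\le\sum_{n\ge k}ne^{-n},\qquad\|f(u,\cdot)\|_q\le eq\max(q,d(u))\quad(q=1,2,\dots).\tag{4.2}$$
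Where $d(u)$ is finite, define $b(u,v)\ge0$ by the equation
$$|f(u,v)|=e^2\,b(u,v)\max\big(b(u,v),d(u)\big).$$
On the remaining null set of points $u$, put $b(u,\cdot)=0$ and redefine $d(u)=1$. By (4.2) and Markov's inequality, $\lambda\{v:b(u,v)>q\}\le e^{-q}$ for all $u$ and all integers $q\ge1$. Hence the function
$$w(u,v)=\max\big(b(u,v),d(v)\big)$$
satisfies $\int_0^1e^{w(u,v)/2}dv\le c$ for all $u$.

We claim that $|f(u,v)|\le e^2w(u,v)w(v,u)$ almost everywhere. If $b(u,v)\le d(u)$, then $|f(u,v)|=e^2b(u,v)d(u)$, and the claim holds. By the symmetry of $f$ it also holds if $b(v,u)\le d(v)$. In the remaining case
$$|f(u,v)|=e^2b(u,v)^2=e^2b(v,u)^2=e^2b(u,v)b(v,u),$$
and it holds again.

By Jensen's inequality there is an absolute constant $\delta>0$ for which $a_2(u,v)=\delta w(u,v)$ and $a_1(u,v)=\delta w(v,u)$ are admissible. Thus (1.3) holds with $K=e^2\delta^{-2}$.

Finally, $\|\Delta_{n,j}\|_p\le n\|f\|_p$, with equality for $n=1$. This gives the formula for $\bar A(f)$.

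*Proof of Theorem 4.* For $k\ge1$ let $G_k=[2^{-k-1},2^{-k})$. Put $g=k^{3/2}$ on $G_k$, and $g=0$ outside these intervals. Then $\|g\|_q$ equals $q^{3/2}$ up to absolute factors. Let $\beta_k(u)\in\mathbb F_2^{k^3}$ be the vector of the first $k^3$ binary digits of $u$, and put
$$\chi_k(u,v)=(-1)^{\langle\beta_k(u),\beta_k(v)\rangle}.$$
Define
$$h(u_1,\dots,u_s)=k^{3/2}\prod_{2\le i<j\le s}\chi_k(u_i,u_j)$$
if $u_1\in G_k$ and $u_2,\dots,u_s$ are distinct points of $[1/2,1]$. Put $h=0$ otherwise.

Let $f$ be the sum of the $s$ functions obtained from $h$ by exchanging $u_1$ and $u_j$, $1\le j\le s$. It is a symmetric kernel, and $A(f)\le sA(h)$. No two summands are non-zero at the same point, so $|f|\ge|h|$. By Theorem 1 it is enough to show that $A(|h|)=\infty$ and $A(h)<\infty$.

The conditional expectation of $\Delta^{|h|}_{n,1}$ given $\xi_{1,1}$ is $(n/2)^{s-1}g(\xi_{1,1})$. Its $L_n$ norm is of order $n^{s+1/2}$. Hence $A(|h|)=\infty$.

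For $j\ge2$ we have $|\Delta^h_{n,j}|\le n^{s-2}\sum_{i\le n}g(\xi_{1,i})$. Lemma 1b) gives $\|\Delta^h_{n,j}\|_n\le cn^{s-1/2}$.

For $j=1$ suppose that $\xi_{1,1}\in G_k$. Fixing the indices $i_4,\dots,i_s$, we see that
$$|\Delta^h_{n,1}|\le k^{3/2}n^{s-3}Y_k,\qquad Y_k=\max_{x,y\in\{-1,1\}^n}\Big|\sum_{i,l\le n}x_iy_l\,\chi_k(\xi_{2,i},\xi_{3,l})\Big| .$$
Here we used that the maximum is unchanged if $x$ and $y$ range over $[-1,1]^n$. If $k^{3/2}\le n$, this bound is at most $n^s$, since $Y_k\le n^2$.

If $k^{3/2}>n$, the vectors $\beta_k(\xi_{2,i})$, $i\le n$, are linearly dependent with probability at most $2^{n-k^3}\le2^{n-n^2}$. Conditionally on any linearly independent values of these vectors, the $n^2$ numbers $\chi_k(\xi_{2,i},\xi_{3,l})$ are independent random signs. Khinchine's inequality, applied to each of the $4^n$ pairs $(x,y)$, gives
$$\|Y_k\|_n\le4n^{3/2}+n^22^{1-n}\le cn^{3/2}.$$
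The variables $Y_k$ are independent of $\xi_{1,1}$. Therefore
$$\|\Delta^h_{n,1}\|_n\le n^s+cn^{s-3/2}\|g\|_n\le cn^s .$$
Thus $A(h)<\infty$, which completes the proof.

*The example (1.4).* Put $\ell=|\log\{u_1+\dots+u_s\}|$, with $\ell=0$ where the fractional part vanishes. As a function of any single variable, $\ell$ has the standard exponential distribution. So the functions $a_j=(1+\ell)/3$ are admissible, and $\ell^\gamma$ minus its mean is canonical. The positive statements follow from Theorem 3a) and Theorems 1 and 2.

The negative statements follow because $\|\ell^\gamma\|_p$ is of order $p^\gamma$, while (2.2) and the definitions give
$$A(f)\ge2^{-s}\sup_n\frac{\|f\|_n}{n^s},\qquad\bar A(f)\ge\sup_p\frac{\|f\|_p}{p^{s/2}} .$$

A product majorant would make $\ell$ essentially bounded on $G^s$ for some set $G$ with $\lambda(G)>1-1/s$. But for $s\ge2$ each $u_j$ is independent of $\ell$. Hence $G^s$ has positive conditional probability given $\ell$, and so $\ell$ is not essentially bounded on it.
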